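\documentclass[12pt]{llncs}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{cite}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\enc}[1]{\langle #1\rangle}
\newcommand{\ask}{\mathord{\mathtt{?}}}
\newcommand{\askl}{\mathord{\mathtt{!}}}
\newcommand{\askn}{\mathord{\mathtt{\#}}}
\newcommand{\lx}{\mathtt{x}}
\newcommand{\ly}{\mathtt{y}}
\newcommand{\lz}{\mathtt{z}}
\newcommand{\lend}{\mathtt{\$}}
\newcommand{\pass}{\mathsf{pass}}
\newcommand{\halt}{\mathsf{stop}}
\newcommand{\strict}{\leq_{\mathrm{s}}}
\newcommand{\coarse}{\leq_{\mathrm{c}}}

\title{Continuous Reducibility of Regular Cost Functions
Is Highly Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Reductions between qualitative infinite games are constrained by the Borel hierarchy, and Wagner's refinement of that hierarchy decides continuous reducibility between $\omega$-regular conditions.
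Weinert, who introduced quantitative reductions, asked for a similar hierarchy of quantitative conditions.
We show that no effective hierarchy and no well-founded hierarchy characterizes quantitative reducibility, already for regular cost functions on infinite words.

Our main result is that continuous reducibility to one fixed regular cost function is $\Sigma^1_1$-hard.
This holds if reductions must preserve all costs up to a strictly increasing correction, and also if they must only preserve and reflect boundedness.
Moreover, some regular cost function reduces to another without having a hyperarithmetical reduction to it, and every countable partial order embeds into the reducibility order.
In contrast, it is decidable whether there is a finite-state letter-by-letter reduction that preserves and reflects boundedness.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

An infinite game is often solved by translating its plays into those of a game with a simpler winning condition.
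For qualitative conditions, the limits of this method are well understood.
The translation is continuous, so it cannot lead to a lower level of the Borel hierarchy.
For example, the Büchi condition does not reduce to a safety condition.
For $\omega$-regular conditions, Wagner~\cite{Wagner79} turned this obstruction into a complete classification.
Continuous reducibility, also called Wadge reducibility, is decidable for such conditions.
It is well-founded, has no three pairwise incomparable elements, and is always witnessed by a finite transducer.

Weinert~\cite{Weinert18} extended reductions to quantitative games, in which every play has a cost in $\nats\cup\set{\infty}$.
His reductions translate plays by means of a memory structure and translate costs by means of a correction function.
He showed that vertex-ranked games are useful targets for them, and he asked for a counterpart of the Borel hierarchy that delimits which quantitative reductions are possible.

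The first place to look for such a hierarchy is the class of regular cost functions~\cite{Colcombet09,KuperbergVandenBoom12}, the standard quantitative extension of the $\omega$-regular languages.
They are defined by automata whose counters are incremented and reset, but never tested.
Up to a rescaling of costs, they include request-response conditions with costs, quantitative Muller conditions, and vertex-ranked $\omega$-regular conditions.
For every bound, the plays that respect the bound form an $\omega$-regular set.
Although the exact comparison of two such functions is undecidable~\cite{Krob94}, it is decidable whether they are bounded on the same sets of words.
One may therefore expect that Wagner's classification extends to them, at least if reductions only have to respect boundedness.

In this work, we show that it does not.
Reducibility between regular cost functions lies outside of the hyperarithmetical hierarchy, and its order contains all countable partial orders.

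\paragraph*{Contributions}
We consider two kinds of continuous reductions.
A \emph{strict} reduction preserves costs up to a strictly increasing correction function, as Weinert's reductions do when they track all costs.
A \emph{coarse} reduction only ensures that a set of words has bounded cost if and only if its image has.

First, we construct a regular cost function~$g$ and a computable sequence of regular cost functions~$f_e$ such that~$f_e$ reduces strictly to~$g$ if the $e$-th computable tree has an infinite branch, and does not even reduce coarsely to~$g$ otherwise.
Hence, every notion of reducibility between the strict and the coarse one is $\Sigma^1_1$-hard.
It follows that some reducible pairs have no hyperarithmetical reduction, let alone a finite-state one.
Second, we embed every countable partial order into each of these reducibility orders.
These results rule out an effective or well-founded hierarchy that characterizes reducibility.
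They do not exclude hierarchies that provide only necessary conditions.
Third, we complement them by showing that the existence of a coarse reduction computed by a Mealy machine is decidable.
Table~\ref{tab:results} gives an overview.

\begin{table}
\centering\footnotesize
\begin{tabular}{llll}\toprule
Conditions & Reductions & Complexity & Order \\ \midrule
$\omega$-regular sets~\cite{Wagner79} & continuous & decidable & well-founded, width two \\
Regular cost functions\quad & continuous, strict & $\Sigma^1_1$-hard, in $\Sigma^1_2$\quad & universal \\
Regular cost functions & continuous, coarse & $\Sigma^1_1$-hard, in $\Sigma^1_2$ & universal \\
Regular cost functions & finite-state, coarse\quad & decidable & universal \\ \bottomrule
\end{tabular}
\caption{Reducibility between winning conditions. An order is universal if every countable partial order embeds into it.}
\label{tab:results}
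\end{table}

The closest earlier work extends the Wadge and Wagner hierarchies from sets to functions.
Selivanov~\cite{Selivanov11} treats $\omega$-regular partitions into finitely many classes.
This is the setting of reductions that track costs only up to a finite bound, which Weinert also considers and we do not.
Kihara and Montalbán~\cite{KiharaMontalban19} classify Borel functions into a better-quasi-order under the one-sided comparison $f\leq g\circ h$.
Both works obtain well-quasi-orders.
High undecidability of topological questions is known for automata that test their counters~\cite{Finkel09}, for which already inclusion is undecidable.

Our proof simulates counter machines by numbers whose order, but not whose size, is relevant.
Exibard, Filiot, and Khalimov~\cite{ExibardFiliotKhalimov21} do so in games with exact comparisons, which are not available to us.
Boja\'nczyk, Parys, and Toru\'nczyk~\cite{BojanczykParysTorunczyk16} encode computations through boundedness alone, using the nested quantifiers of the logic MSO+U.
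We also use the Defender's forcing technique of Jan\v{c}ar and Srba~\cite{JancarSrba08}.
The decidability result follows the game-based approach to comparing cost functions of Colcombet and Löding~\cite{ColcombetLoeding10}, and we claim no novelty for that method.
It is closely related to assume-guarantee synthesis for Prompt-LTL~\cite{JacobsTentrupZimmermann18,FijalkowMaubertMuranoVardi20}.

\paragraph*{Structure of this work}
Section~\ref{sec:preliminaries} contains the definitions.
In Section~\ref{sec:lockstep}, we develop our main tool, an encoding that forces an arbitrary continuous reduction to copy its input round by round.
We use it to prove the main theorem in Section~\ref{sec:hardness} and to obtain the results on hierarchies in Section~\ref{sec:applications}.
Section~\ref{sec:finite-state} treats finite-state reductions.

\section{Preliminaries}
\label{sec:preliminaries}

We write $\nats_\infty=\nats\cup\set{\infty}$ and $[K]=\set{0,\dots,K-1}$.
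Alphabets are finite, and positions in words are numbered from~$1$.
A map between infinite sequences is \emph{continuous} if each prefix of the output is determined by some prefix of the input.
It is \emph{causal} if, for each~$t$, the first~$t$ entries of the output are determined by the first~$t$ entries of the input.
A causal map is \emph{finite-state} if it is computed by a Mealy machine, i.e., by a finite memory structure that outputs one letter per input letter.

\subsection{Regular Cost Functions}

A \emph{cost function} is a map $f\colon\Sigma^\omega\to\nats_\infty$.
A \emph{B-automaton} is a nondeterministic Büchi automaton with finitely many counters, which are initially zero.
Each transition increments, resets, or retains each counter.
The \emph{cost} of a run is the supremum of its counter values.
The automaton maps a word to the least cost of an accepting run, and to~$\infty$ if there is none.
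A cost function is \emph{regular} if it is computed by a B-automaton, and it is given by such an automaton in all decision problems.

By Büchi's theorem, a B-automaton can guess markings of its input, verify any property of them that is definable in monadic second-order logic (MSO), and use them to drive its counters.
In particular, regular cost functions are effectively closed under minimum, maximum, and case distinctions over $\omega$-regular sets.
We refer to Thomas~\cite{Thomas97} for these and other classical facts about automata, logic, and games.

\subsection{Reductions}

A \emph{tolerance} is a nondecreasing function $\alpha\colon\nats\to\nats$ with $\alpha(n)\geq n$ for all~$n$, extended by $\alpha(\infty)=\infty$.
We write $m\sim_\alpha n$ if $m\leq\alpha(n)$ and $n\leq\alpha(m)$.
Note that~$\infty$ is related only to itself and that each number is related to only finitely many others.

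Let $f\colon\Sigma^\omega\to\nats_\infty$ and $g\colon\Gamma^\omega\to\nats_\infty$ be cost functions.
A continuous map $h\colon\Sigma^\omega\to\Gamma^\omega$ is
\begin{itemize}
\item a \emph{strict reduction} from~$f$ to~$g$ if $g\circ h=\varphi\circ f$ for a strictly increasing $\varphi\colon\nats_\infty\to\nats_\infty$, and
\item a \emph{coarse reduction} from~$f$ to~$g$ if there is a tolerance~$\alpha$ with $f(w)\sim_\alpha g(h(w))$ for all~$w$.
\end{itemize}
We write $f\strict g$ and $f\coarse g$, respectively, if such a reduction exists.
A strictly increasing~$\varphi$ is a tolerance, so strict reductions are coarse.
The strictly increasing functions are the $\infty$-correction functions of Weinert~\cite{Weinert18}.
Thus, strict reductions arise from his $\infty$-reductions by admitting any continuous translation of plays, just as Wadge reductions arise from qualitative game reductions.

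It is helpful to view a reduction as a strategy: Player~$1$ writes~$w$ and Player~$0$ answers by writing~$h(w)$.
She may write faster or slower than he does.

\section{Forcing Reductions into Lock Step}
\label{sec:lockstep}

The obstacle to proving lower bounds for continuous reducibility is that the players hardly interact.
Each cost function sees only one of the two words, and Player~$0$ can wait or insert moves of her own.
In this section, we take these options away from her by using positions in the word as costs.

A \emph{data word} over an alphabet~$A$ is a sequence $u=(a_1,p_1)(a_2,p_2)\cdots$ of pairs from $A\times\nats$, which we call \emph{rounds}.
A map~$F$ from data words to~$\nats_\infty$ is \emph{regular} if there is a B-automaton over $A\times\set{0,1}$ such that, for all~$u$ and all $n\in\nats$, the following holds:
We have $F(u)\leq n$ if and only if one can mark a set of rounds, all with $p_t\leq n$, such that the automaton has an accepting run of cost at most~$n$ on the marked word $a_1a_2\cdots$.

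Fix $K\geq2$ and a map $\iota\colon A\to[K]$, which singles out the part of a letter that has to be copied.
Let $L=K+1$.
We encode~$F$ by a cost function~$\enc{F}$ over the alphabet $A\uplus\set{0,1,\ask,\askl,\askn}$.

Given a word~$w$, consider the letters from~$A$ that are not preceded by any~$\ask$.
Let $r\in\nats_\infty$ be their number, let~$a_t$ be the $t$-th of them, and let~$c_t$ be its position.
Let~$p_t$ be the number of occurrences of~$1$ between positions~$c_{t-1}$ and~$c_t$, where $c_0=0$.
We say that~$w$ has~$r$ rounds and that its $t$-th round $(a_t,p_t)$ \emph{ends} at~$c_t$.
If~$w$ does not contain~$\ask$, we define
\[
\enc{F}(w)=\begin{cases}
\infty & \text{if } r=0,\\
c_r & \text{if } 0<r<\infty,\\
\min\set{c_1,\,F((a_{L+1},p_{L+1})(a_{L+2},p_{L+2})\cdots)} & \text{if } r=\infty.
\end{cases}
\]
If~$w$ contains~$\ask$, let its \emph{query} be the first letter from $\set{\askl,\askn}$ after the first~$\ask$, if there is one, and define
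\[
\enc{F}(w)=\begin{cases}
\infty & \text{if } r\leq L,\\
c_{r-K} & \text{if $r>L$ and there is no query},\\
c_{r-\iota(a_r)} & \text{if $r>L$ and the query is } \askl,\\
\min\set{c_1,p_r} & \text{if $r>L$ and the query is } \askn.
\end{cases}
\]

If~$F$ is regular, then~$\enc{F}$ is effectively regular.
Indeed, all cases are $\omega$-regular.
For $r=\infty$, an automaton guesses the marked rounds, runs the automaton for~$F$, and counts the occurrences of~$1$ in each marked round with one further counter.
All remaining finite terms count an MSO-definable set of positions.

Intuitively, Player~$1$ can pause after round~$t$, which yields cost~$c_t$.
Thus, Player~$0$ has to complete at least one new round.
Afterwards, he can still obtain the much smaller cost~$c_{t-K}$, which she can no longer match if she has completed two.
The queries then check the content of her round.
The minimum with~$c_1$ keeps all other costs too small to interfere with these tests.

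For the remainder of this section, let~$F$ and~$G$ be functions on data words over~$A$ and~$A'$, encoded using $\iota\colon A\to[K]$ and $\iota'\colon A'\to[K]$, respectively.

\begin{lemma}
\label{lem:lockstep}
Let~$h$ be a coarse reduction from~$\enc{F}$ to~$\enc{G}$ with tolerance~$\alpha$ and let $Z\in\nats$.
There is a causal map~$\sigma$ that assigns to each data word $u=(a_t,p_t)_{t\geq1}$ over~$A$ with all $p_t\leq Z$ a data word $\sigma(u)=(a'_t,p'_t)_{t\geq1}$ over~$A'$ such that
\begin{enumerate}
\item $\iota'(a'_t)=\iota(a_t)$ and $p'_t\sim_\alpha p_t$ for all~$t$, and
\item if $F(u)\leq Z$, then $G(\sigma(u))\sim_\alpha F(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use continuity in the following form: For each finite word~$x$ and each prefix~$y$ of $h(x0^\omega)$, there is a~$k$ such that~$h$ maps all extensions of~$x0^k$ to extensions of~$y$.
We also use the following property, which is immediate from the definition of the encoding.
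\begin{itemize}
\item[$(*)$] If a word has at least~$r$ rounds, where $L<r<\infty$, then its cost is finite, and it is either at most the end of its first round or at least the end of its round number $r-K$.
\end{itemize}

Prefix~$u$ with~$L$ copies of a fixed round $(a,0)$ and renumber its rounds accordingly.
We construct finite words $v_0=\varepsilon,v_1,v_2,\dots$ such that~$v_t$ depends only on the first~$t$ rounds.
Given~$v_{t-1}$, let
\[ x_t=v_{t-1}\,0^k\,1^{p_t}\,a_t \quad\text{and}\quad c_t=|x_t|, \]
where~$k$ is minimal such that $c_t>\alpha(\alpha(Z))$ if $t=1$, and $c_t>\alpha(\alpha(c_{t-1}))$ if $t>1$.
The word~$v_t$ will be~$x_t$ followed by zeros.
Let $I_0=\set{0,\dots,\alpha(Z)}$ and $I_t=\set{d\mid d\sim_\alpha c_t}$ for $t\geq1$.
By the choice of~$c_t$, every element of~$I_{t-1}$ is smaller than every element of~$I_t$.

First, the word $y_t=h(x_t0^\omega)$ does not contain~$\ask$.
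Otherwise, by continuity, all extensions of some~$x_t0^k$ are mapped to extensions of one finite word containing~$\ask$.
These images have at most three different costs.
The extensions $x_t0^{k'}a0^\omega$, however, have arbitrarily large finite costs, a contradiction.

Let~$r_t$ be the number of rounds of~$y_t$ and let $r_0=0$.
We show by induction that
\[ r_{t-1}<r_t\leq\max\set{t,L} \]
and that the last round of~$y_t$ ends at some $d_t\in I_t$.
Once this is shown for~$t$, we let $v_t=x_t0^k$ for the least~$k$ such that the images of all extensions of~$v_t$ agree with~$y_t$ up to position~$d_t$.
Note that, as soon as the induction has reached some $t\geq L$, the inequalities imply $r_j=j$ for all $j\leq t$.
Then, in the image of every extension of~$v_t$, the first~$t$ rounds end at $d_1,\dots,d_t$.

Assume $r_t>\max\set{t,L}$.
By continuity, there is a word $w=x_t0^k\ask0^\omega$ such that~$h(w)$ has more than $\max\set{t,L}$ rounds.
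If $t\leq L$, then~$w$ has infinite cost, while~$h(w)$ has finite cost by~$(*)$.
If $t>L$, then~$w$ has cost~$c_{t-K}$, so the cost of~$h(w)$ is in~$I_{t-K}$.
We have $2\leq t-K\leq t-2$.
By~$(*)$ and the induction hypothesis, the cost of~$h(w)$ is at most $d_1\in I_1$ or at least $d_{t-K+1}\in I_{t-K+1}$.
Both cases are contradictory, so $r_t\leq\max\set{t,L}$.
As $x_t0^\omega$ has cost~$c_t$, the word~$y_t$ has at least one round, and its last round ends at some $d_t\in I_t$.
For $t>1$, the word~$y_t$ begins with the rounds of~$y_{t-1}$ and we have $d_t>d_{t-1}$.
Hence $r_t>r_{t-1}$, which completes the induction.

For $t>L$, let $(a'_t,p'_t)$ be the last round of~$y_t$, and let~$\sigma(u)$ be the sequence of these rounds.
This defines a causal map.

To prove the first claim, fix $t>L$.
The cost of $h(v_t\ask0^\omega)$ is in~$I_{t-K}$.
By~$(*)$, this word has exactly~$t$ rounds.
It contains~$\ask$, as its cost would otherwise be~$d_t$.
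Thus, for some~$k$, the image of every extension of $v_t\ask0^k$ has one of the costs
\[ d_{t-K},\qquad d_{t-\iota'(a'_t)},\qquad \min\set{d_1,p'_t}. \]
The extension by $\askn0^\omega$ has cost $p_t\leq Z$.
The cost of its image is thus in~$I_0$, so it equals~$p'_t$, and we obtain $p'_t\sim_\alpha p_t$.
The extension by $\askl0^\omega$ has cost $c_{t-\iota(a_t)}$.
The cost of its image is thus in $I_{t-\iota(a_t)}$.
As $t-\iota(a_t)>t-K\geq2$, this is only possible if $\iota'(a'_t)=\iota(a_t)$.

Finally, applying~$h$ to the limit of the~$v_t$ yields $\min\set{c_1,F(u)}\sim_\alpha\min\set{d_1,G(\sigma(u))}$ for the original~$u$.
If $F(u)\leq Z$, then the left-hand side is~$F(u)$.
The right-hand side is then in~$I_0$ and therefore equals $G(\sigma(u))$.
\qed
\end{proof}

Conversely, playing in lock step yields a reduction.
We call $\varphi\colon\nats\to\nats$ a \emph{scaling} if $\varphi(0)=0$ and $\varphi(n+1)>3\varphi(n)$ for all~$n$, and we set $\varphi(\infty)=\infty$.
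We write~$u^\varphi$ for the result of applying~$\varphi$ to all numbers in~$u$.
For $b\in B^\omega$, we write $u\otimes b$ for the data word over $A\times B$ obtained by pairing the $t$-th letter of~$u$ with~$b_t$.

\begin{lemma}
\label{lem:scaling}
Let $A'=A\times B$, let $\iota'(a,b)=\iota(a)$, and let~$\varphi$ be a scaling.
If there is a causal map $u\mapsto b(u)\in B^\omega$ with $G(u^\varphi\otimes b(u))=\varphi(F(u))$ for all~$u$, then $\enc{F}\strict\enc{G}$.
\end{lemma}

\begin{proof}
Before the first~$\ask$, Player~$0$ answers each letter outside of~$A$ by~$0$.
When Player~$1$ ends his $t$-th round $(a_t,p_t)$ at~$c_t$, she writes~$1^{\varphi(p_t)}$, pads with zeros, and ends her $t$-th round at position~$\varphi(c_t)$.
Her letter is~$a_t$ paired with the next letter of~$b(u)$, or with a fixed letter of~$B$ if $t\leq L$.
There is enough room for this, since
\[ \varphi(c_{t-1})+(c_t-1)+\varphi(p_t)+1\leq3\varphi(c_t-1)+1\leq\varphi(c_t). \]
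From the first~$\ask$ on, she copies his letters, replacing those from~$A$ by~$0$.
This defines a continuous map~$h$.
Since~$\varphi$ commutes with minima, each case of the encoding yields $\enc{G}(h(w))=\varphi(\enc{F}(w))$.
\qed
\end{proof}

With these two lemmas, we can treat reductions as strategies in a turn-based game.

\section{Hardness of Reducibility}
\label{sec:hardness}

A \emph{tree} is a prefix-closed subset of~$\nats^*$.
By Kleene's normal form theorem, there is a uniformly decidable sequence $(T_e)_{e\in\nats}$ of trees such that the set of all~$e$ for which~$T_e$ has an infinite branch is $\Sigma^1_1$-complete~\cite[Chapter~16]{Rogers67}.
We fix such a sequence and write branches as $\beta(1)\beta(2)\cdots$.

\begin{theorem}
\label{thm:main}
There are a regular cost function~$g$ and a computable sequence $(f_e)_{e\in\nats}$ of regular cost functions such that the following are equivalent for all~$e$:
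\begin{enumerate}
\item $T_e$ has an infinite branch.
\item $f_e\strict g$.
\item $f_e\coarse g$.
\end{enumerate}
In particular, both strict and coarse reducibility to~$g$ are $\Sigma^1_1$-hard.
\end{theorem}

Intuitively, the tolerance of a reduction is an upper bound on a branch.
Player~$1$ repeatedly presents numbers $m_1,\dots,m_n$ together with a computation showing that~$T_e$ has no node of length~$n$ below them.
Player~$0$ can object in two ways.
She can stop the game at some~$m_i$, whereupon his cost is~$i$ and hers is~$m_i$.
This succeeds if~$m_i$ is within her tolerance.
Alternatively, she can dispute the computation.
The difficulty is that such disputes must be settled by costs that are only compared up to an arbitrary tolerance.
We address this first.

\subsection{Verifying Computations by Colorings}

A \emph{machine} has finitely many states, one of which is initial, and finitely many integer counters.
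Each transition has a label, which is a letter or~$\varepsilon$, and performs one operation on one counter: an increment, a decrement, or a test for zero.
A \emph{cycle} is a nonempty path from the initial state to itself that does not visit that state in between.
A cycle is \emph{correct} if all of its tests succeed when it is started with all counters at zero.

Consider the decidable language~$R$ of all words
\[ \lz^e\;\lx\,\ly^{m_1}\lend\;\lx^2\ly^{m_2}\lend\;\cdots\;\lx^n\ly^{m_n}\lend \]
such that $n\geq1$ and~$T_e$ contains no sequence $s_1\cdots s_n$ with $s_i\leq m_i$ for all~$i$.

\begin{lemma}
\label{lem:machine}
There is a machine whose correct cycles are labeled by exactly the words of~$R$, in which each cycle begins and ends by testing all counters, and in which no counter becomes negative during a correct cycle.
\end{lemma}

\begin{proof}
Every decidable language is accepted by an automaton with $\varepsilon$-moves and counters over~$\nats$ that can be incremented, decremented if positive, and tested for zero~\cite{Minsky67}.
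Take one for~$R$ and add a counter~$\gamma'$.
Follow each decrement of a counter~$\gamma$ by a loop that decrements~$\gamma$ and increments~$\gamma'$, a test of~$\gamma$, a loop that decrements~$\gamma'$ and increments~$\gamma$, and a test of~$\gamma'$.
Over the integers, these tests can be passed if and only if~$\gamma$ was positive before the decrement, and passing them leaves the decremented value in~$\gamma$.
Let transitions without an operation test~$\gamma'$.
Finally, add a new initial state from which all counters are tested before the automaton starts.
After acceptance, the machine decrements its counters arbitrarily often, tests all of them, and returns to that state.
\qed
\end{proof}

We fix this machine and denote its set of transitions by~$\Delta$.
A \emph{coloring} is a map $\chi\colon\nats\to\ints_3$.
A \emph{claim} is a triple $(j,\ell,r)\in\ints_3\times\nats\times\nats$, consisting of a color, a left end, and a right end.
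It is \emph{true} for~$\chi$ if no~$n$ with $\ell\leq n\leq r$ has $\chi(n)=j$.

In round~$t$, Player~$1$ names a transition~$\delta_t$, a color~$k_t$, and a number~$p_t$.
Let~$q_t$ be the number named in the latest earlier round that operates on the same counter, or zero if there is no such round.
The numbers~$q_t$ and~$p_t$ stand for the old and the new value of that counter.
If~$\delta_t$ adds $o\in\set{1,-1}$ to the counter, then round~$t$ makes the following five claims:
\begin{itemize}
\item $(j,q_t,q_t)$ for both $j\neq k_t$,
\item $(j,p_t,p_t)$ for both $j\neq k_t+o$, and
\item $(k_t-o,\min\set{p_t,q_t},\max\set{p_t,q_t})$.
\end{itemize}
They state that~$q_t$ has color~$k_t$, that~$p_t$ has color $k_t+o$, and that the third color does not occur between them.
If~$\delta_t$ is a test, then the round makes the claims $(j,0,\max\set{p_t,q_t})$ for both $j\neq0$.
In either case, we number the claims from~$1$ to~$5$ in a fixed way, with repetitions in the case of a test.

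\begin{lemma}
\label{lem:coloring}
If the transitions of some consecutive rounds form a cycle and all claims of these rounds are true for the same coloring~$\chi$, then the cycle is correct.
\end{lemma}

\begin{proof}
Let $H\colon\nats\to\ints$ be the unique map with $H(0)\in\set{0,1,2}$, with $H(n)\equiv\chi(n)\pmod 3$, and with $|H(n+1)-H(n)|\leq1$ for all~$n$.
Suppose that~$\delta_t$ adds~$o$.
Between~$q_t$ and~$p_t$, the map~$H$ avoids the residue $k_t-o$, so it stays within two consecutive integers.
The colors of~$q_t$ and~$p_t$ then yield $H(p_t)=H(q_t)+o$.
If~$\delta_t$ is a test, then~$\chi$ vanishes up to $\max\set{p_t,q_t}$, so $H(p_t)=H(q_t)=0$.

The cycle begins by testing all counters.
Hence, by induction, the counter of~$\delta_t$ has value~$H(p_t)$ after each round~$t$ of the cycle.
Thus, each later test finds the value $H(q_t)=0$.
\qed
\end{proof}

\subsection{The Cost Functions}

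Let $E=\set{\pass,\halt,1,\dots,5}$ be the set of \emph{actions} and let $A=\Delta\times\ints_3\times E$.
We write the $t$-th letter of a data word~$u$ over~$A$ as $(\delta_t,k_t,\eta_{t-1})$.
Thus, the action~$\eta_t$ on round~$t$ is recorded in round $t+1$, and~$\eta_0$ is ignored.
If $\eta_t\in\set{1,\dots,5}$, then the claim of round~$t$ with that number is \emph{disputed}.
If~$\delta_t$ has label~$\lend$, then the \emph{block} of round~$t$ is the pair $(i,m)$, where~$i$ and~$m$ count the labels~$\lx$ and~$\ly$, respectively, since the previous~$\lend$, or since the start if there is none.

We define~$F(u)$ and~$F^+(u)$ by the first of the following cases that applies.
\begin{description}
\item[Case 1.] Some round~$t$ with label~$\lend$ has $\eta_t=\halt$.
Let $(i,m)$ be the block of the first such round.
Then $F(u)=i$ and $F^+(u)=m$.
\item[Case 2.] The sequence $\delta_1\delta_2\cdots$ is not an infinite concatenation of cycles.
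Then $F(u)=F^+(u)=0$.
\item[Case 3.] There are infinitely many disputes.
Then~$F(u)$ is the least~$n$ such that infinitely many disputes concern a claim with right end at most~$n$.
For $j\in\ints_3$, let~$\lambda_j(u)$ be the least~$n$ such that infinitely many disputes concern a claim with color~$j$ and left end at most~$n$.
In both definitions, $\min\emptyset=\infty$.
We set $F^+(u)=\max\set{F(u),\lambda_0(u),\lambda_1(u),\lambda_2(u)}$.
\item[Case 4.] Otherwise, $F(u)=0$ and $F^+(u)=\infty$.
\end{description}
The applicable case depends only on the letters of~$u$, not on its numbers.

We say that~$u$ \emph{violates}~$e$ if some prefix of $\delta_1\delta_2\cdots$ is a concatenation of cycles, one of which does not have exactly~$e$ labels~$\lz$.
Let $F_e(u)=\infty$ if~$u$ violates~$e$, and let $F_e(u)=F(u)$ otherwise.

Player~$0$ adds a letter from $B=E\times\set{0,1}$ to each round.
We call its components her \emph{wish} and her \emph{payment}.
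For $b\in B^\omega$, let $\pi(b)\in\nats_\infty$ be the sum of all payments.
We say that~$u$ \emph{obeys}~$b$ if~$\eta_t$ is the wish of~$b_t$ for all $t\geq1$, and we define
\[
G(u\otimes b)=\begin{cases}
\max\set{\pi(b),F^+(u)} & \text{if $u$ obeys $b$},\\
\max\set{\pi(b),F(u)} & \text{otherwise}.
\end{cases}
\]
This is an instance of Defender's forcing~\cite{JancarSrba08}: The actions are written by Player~$1$, but he can impose the cost~$F^+$ only by letting Player~$0$ choose them.

The functions~$G$ and~$F_e$ are regular, the latter uniformly in~$e$.
Indeed, the four cases, violation, and obedience are MSO-definable properties of the letters.
Counters compute the sum of the payments and the block in Case~1.
In Case~3, the round that supplies~$q_t$ is MSO-definable from~$t$.
Moreover, an end of a claim being at most~$n$ is a positive Boolean combination of $p_t\leq n$ and $q_t\leq n$.
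Hence, $F(u)\leq n$ and $F^+(u)\leq n$ are MSO-definable, upward-closed properties of the set of rounds with $p_t\leq n$, and the automaton verifies them for the set of marked rounds.

Let $K=|A|$, let $\iota\colon A\to[K]$ be a bijection, and let $\iota'(a,b)=\iota(a)$.
The regular cost functions of Theorem~\ref{thm:main} are
\[ f_e=\enc{F_e}\qquad\text{and}\qquad g=\enc{G}. \]

\subsection{From Branches to Reductions}

Player~$1$ never has to reveal a coloring.
Instead, Player~$0$ maintains a guess and revises it whenever a claim contradicts it.

\begin{lemma}
\label{lem:branch-to-reduction}
If~$T_e$ has an infinite branch, then $f_e\strict g$.
\end{lemma}

\begin{proof}
Let~$\beta$ be an infinite branch and let~$\varphi$ be a scaling with $\varphi(i)\geq\beta(i)$ for all $i\geq1$.
We define a causal map $u\mapsto b$.
Player~$0$ stores a coloring~$\chi$, initially constant, and picks her wish in round~$t$ as follows.
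\begin{itemize}
\item If the round has a block $(i,m)$ with $i\geq1$ and $m<\beta(i)$, she wishes~$\halt$.
\item Otherwise, if some claim $(j,\ell,r)$ of the round is false for~$\chi$, she wishes to dispute the first such claim.
She takes the least~$n$ with $\ell\leq n\leq r$ and $\chi(n)=j$ and changes~$\chi(n)$ to $j+1$.
\item Otherwise, she wishes~$\pass$.
\end{itemize}
Once the prefix read so far shows that Case~1 applies with block $(i,m)$, she pays~$1$ in each of the next~$\varphi(i)$ rounds.
Once it shows that~$u$ violates~$e$, she pays~$1$ in all further rounds.
All other payments are zero.
By Lemma~\ref{lem:scaling}, it suffices to show $G(u^\varphi\otimes b)=\varphi(F_e(u))$.

If~$u$ violates~$e$, both sides are infinite, so assume that it does not.
In Case~1, we have $F(u)=i$ and $\pi(b)=\varphi(i)\geq i$.
If~$u$ obeys~$b$, then she wished to stop, so $m<\beta(i)\leq\varphi(i)$.
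Hence $G(u^\varphi\otimes b)=\varphi(i)$, whether or not~$u$ obeys~$b$.

In the other cases, we have $\pi(b)=0$, $F(u^\varphi)=\varphi(F(u))$, and $F^+(u^\varphi)=\varphi(F^+(u))$, since~$\varphi$ is strictly increasing and fixes~$0$ and~$\infty$.
It remains to show $F^+(u)=F(u)$ under the assumption that~$u$ obeys~$b$.
Note that she then never wishes~$\halt$, as Case~1 does not apply.
There is nothing to show in Case~2.

In Case~3, we may assume $F(u)<\infty$.
Infinitely many disputes concern a claim with right end at most~$F(u)$, and each of them recolors a number $n\leq F(u)$.
So some $n\leq F(u)$ is recolored infinitely often, and its color runs cyclically through~$\ints_3$.
Each time it leaves color~$j$, a claim with color~$j$ and left end at most~$n$ is disputed.
Thus $\lambda_j(u)\leq n\leq F(u)$ for all~$j$, i.e., $F^+(u)=F(u)$.

Finally, Case~4 does not occur.
If it did, then~$\chi$ would eventually remain unchanged, and all later claims would be true for it.
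By Lemma~\ref{lem:coloring}, almost all cycles would be correct.
Take a correct cycle that follows another correct one.
Its label is a word of~$R$ with exactly~$e$ letters~$\lz$, and its blocks are $(1,m_1),\dots,(n,m_n)$.
As she did not wish to stop, we have $\beta(i)\leq m_i$ for all $i\leq n$.
Since $\beta(1)\cdots\beta(n)\in T_e$, this contradicts the definition of~$R$.
\qed
\end{proof}

\subsection{From Reductions to Branches}

If Player~$1$ has a correct cycle, he represents the counter values by numbers that are far apart with respect to the tolerance.
Then no pattern of disputes helps Player~$0$.

\begin{lemma}
\label{lem:reduction-to-branch}
If there is a coarse reduction from~$f_e$ to~$g$ with tolerance~$\alpha$, then~$T_e$ has an infinite branch~$\beta$ with $\beta(i)\leq\alpha(i)+1$ for all~$i$.
\end{lemma}

\begin{proof}
Let $m_i=\alpha(i)+1$ and assume that there is no such branch.
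By König's lemma, there is an $n\geq1$ such that $\lz^e\lx\ly^{m_1}\lend\cdots\lx^n\ly^{m_n}\lend$ is in~$R$.
Fix a correct cycle with this label and let~$N$ be its largest counter value.
Define
\[ P_0=0,\qquad P_{v+1}=\alpha(\alpha(P_v))+1,\qquad Z=\max\set{n,P_N}, \]
and let~$\sigma$ be the causal map that Lemma~\ref{lem:lockstep} provides for~$F_e$, $G$, and~$Z$.

We construct a data word~$u$ whose transitions repeat the cycle forever.
If round~$t$ takes its counter from value~$v$ to value~$v'$, we let $k_t=v\bmod3$ and $p_t=P_{v'}$.
As the cycle ends with all counters at zero, we then have $q_t=P_v$.
We let $\eta_0=\pass$ and let~$\eta_t$ be the wish in the $t$-th round of~$\sigma(u)$.
This is well-defined, since~$\sigma$ is causal and~$\eta_t$ belongs to round $t+1$ of~$u$.

As~$\iota$ is injective, we have $\sigma(u)=u'\otimes b$, where~$u'$ has the same letters as~$u$, has numbers $p'_t\sim_\alpha p_t$, and obeys~$b$.
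The word~$u$ does not violate~$e$, and $F(u)\leq Z$ holds in each of the four cases.
Hence, Lemma~\ref{lem:lockstep} yields
\begin{equation}
\label{eq:bound}
F^+(u')\leq G(\sigma(u))\leq\alpha(F(u)).
\end{equation}
The same case applies to~$u$ and~$u'$, and it is not Case~2.
In Case~1, we have $F(u)=i$ and $F^+(u')=m_i>\alpha(i)$ for some~$i$.
In Case~4, we have $F(u)=0$ and $F^+(u')=\infty$.
Both contradict~\eqref{eq:bound}.

In Case~3, we have $F(u)=P_v$ for some~$v$, since all ends of claims of~$u$ are among $P_0,\dots,P_N$.
Let $j=v\bmod3$.
No claim $(j,\ell,r)$ of~$u$ satisfies $\ell\leq P_v\leq r$.
Indeed, if the interval of a claim contains~$P_v$, then~$v$ is the old or the new value of the counter in that round, and the choice of~$k_t$ ensures that the color of the claim differs from $v\bmod3$.

By definition of~$F(u)$, almost all disputes concern a claim with $r\geq P_v$.
Those among these claims that have color~$j$ therefore satisfy $\ell>P_v$, i.e., $\ell\geq P_{v+1}$.
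A left end is one of $0$, $p_t$, $q_t$, and $\min\set{p_t,q_t}$.
Thus, the left end~$\ell'$ of the corresponding claim of~$u'$ satisfies
\[ \alpha(\ell')\geq\ell\geq P_{v+1}>\alpha(\alpha(P_v)), \]
which implies $\ell'>\alpha(P_v)$.
We obtain $F^+(u')\geq\lambda_j(u')>\alpha(F(u))$, again contradicting~\eqref{eq:bound}.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
The first statement implies the second by Lemma~\ref{lem:branch-to-reduction}.
The second implies the third, as strict reductions are coarse.
The third implies the first by Lemma~\ref{lem:reduction-to-branch}.
\qed
\end{proof}

\begin{remark}
Both reducibility relations are in~$\Sigma^1_2$.
A continuous map is coded by a map on finite words, and the sets $\set{w\mid f(w)\leq n}$ are effectively $\omega$-regular and thus uniformly arithmetical.
Hence, reducibility states that there are~$h$ and~$\varphi$ (or~$\alpha$) such that all words~$w$ satisfy an arithmetical condition.
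\end{remark}

\section{Applications}
\label{sec:applications}

We now return to the question of a hierarchy.
Wagner's classification provides computable invariants, finite-state witnesses, and a well-founded order.
We show that each of the three fails for regular cost functions.

\subsection{Invariants and Witnesses}

By Theorem~\ref{thm:main}, reducibility cannot be characterized by hyperarithmetically assigning levels to B-automata and hyperarithmetically comparing these levels.
For coarse reductions, even a single degree cannot be recognized in this way.

\begin{corollary}
For the cost function~$g$ of Theorem~\ref{thm:main}, the following problem is $\Sigma^1_1$-hard:
``Given a regular cost function~$f$, do both $f\coarse g$ and $g\coarse f$ hold?''
\end{corollary}

\begin{proof}
Over a product alphabet, let~$f$ map a triple of words $(w,w',s)$ with $s\in\set{0,1}^\omega$ to~$f_e(w)$ if $s_1=0$ and to~$g(w')$ otherwise.
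Then~$f$ is regular, and both~$f_e$ and~$g$ reduce to it.
Moreover, $f\coarse g$ holds if and only if $f_e\coarse g$.
\qed
\end{proof}

We call a continuous map~$h$ hyperarithmetical if the relation ``$h$ maps all extensions of~$x$ to extensions of~$y$'' on finite words is hyperarithmetical.

\begin{corollary}
There are regular cost functions~$f$ and~$g$ with $f\strict g$ such that no coarse reduction from~$f$ to~$g$ is hyperarithmetical or has a hyperarithmetical tolerance.
\end{corollary}

\begin{proof}
We use two classical facts~\cite{Sacks90}.
First, the set of all~$e$ for which~$T_e$ has a hyperarithmetical infinite branch is~$\Pi^1_1$.
Second, every~$\Pi^1_1$ subset of $\nats\times\nats$ whose projection to the first component is~$\nats$ contains the graph of a total hyperarithmetical function.

By the first fact, some~$T_e$ has an infinite branch, but no hyperarithmetical one.
Let $f=f_e$.
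If~$\alpha$ is the tolerance of a coarse reduction from~$f$ to~$g$, then the nodes of~$T_e$ bounded by $\alpha+1$ form an infinite, finitely branching tree by Lemma~\ref{lem:reduction-to-branch}.
Its leftmost infinite branch is arithmetical in~$\alpha$, so~$\alpha$ is not hyperarithmetical.

Now assume that~$h$ is a hyperarithmetical coarse reduction.
Consider the pairs $(n,m)$ such that, for all~$w$, if one of~$f(w)$ and~$g(h(w))$ is at most~$n$, then both are at most~$m$.
They form a~$\Pi^1_1$ set that contains a pair for every~$n$.
By the second fact, we can select such an~$m$ hyperarithmetically from~$n$.
Enlarging this function to a nondecreasing one above the identity yields a hyperarithmetical tolerance for~$h$, a contradiction.
\qed
\end{proof}

\subsection{The Reducibility Order}

One might still hope for a non-effective classification by ordinals, as for the Borel sets.
Lemma~\ref{lem:lockstep} excludes this as well.

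\begin{theorem}
\label{thm:universal}
For every countable partial order $(Q,\sqsubseteq)$ there are regular cost functions $(g_x)_{x\in Q}$ over one fixed alphabet such that the following hold for all $x,y\in Q$:
\begin{enumerate}
\item If $x\sqsubseteq y$, then $g_x=g_y\circ h$ for a finite-state causal map~$h$.
\item If $x\not\sqsubseteq y$, then there is no coarse reduction from~$g_x$ to~$g_y$.
\end{enumerate}
\end{theorem}

\begin{proof}
The periodic sets of positive integers form a countable atomless Boolean algebra, so every nontrivial countable Boolean algebra embeds into it.
Also, $Q$ embeds into the Boolean algebra generated by its principal ideals.
Hence, it suffices to treat the periodic sets ordered by inclusion.

Let $A=\set{0,1}^2$, let $K=2$, and let~$\iota$ be the first projection.
For a periodic set~$X$ and a data word~$u$ with letters $(s_t,s'_t)$, let $F_X(u)=0$ if $s'_t=0$ for all~$t$ and $s_t=0$ for all $t\notin X$.
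Otherwise, let $F_X(u)=\infty$.
The cost function $g_X=\enc{F_X}$ is regular.

Let $X\subseteq Y$.
The map~$h$ copies its input, except that it replaces the letter $(1,0)$ by $(1,1)$ whenever this letter ends a round $L+t$ with $t\geq1$ and $t\notin X$.
This map is finite-state, since~$X$ is periodic, and it satisfies $g_X=g_Y\circ h$.

Now let $t\in X\setminus Y$ and assume $g_X\coarse g_Y$.
Let~$u$ have the letter $(1,0)$ in round~$t$, the letter $(0,0)$ elsewhere, and the number zero in all rounds.
Then $F_X(u)=0$.
For the map~$\sigma$ of Lemma~\ref{lem:lockstep} with $Z=0$, the value $F_Y(\sigma(u))$ is therefore finite.
However, the $t$-th letter of~$\sigma(u)$ has first component~$1$, so $F_Y(\sigma(u))=\infty$, a contradiction.
\qed
\end{proof}

Thus, there are infinite antichains and infinite descending chains for every notion of reducibility between cost-preserving finite-state reductions and coarse continuous ones.

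\section{Finite-State Reductions}
\label{sec:finite-state}

The reductions of Lemma~\ref{lem:branch-to-reduction} store a coloring and a branch, while those used to solve games have finite memory.
We now show that the existence of coarse finite-state reductions can be decided.

\begin{theorem}
\label{thm:finite-state}
The following problem is decidable:
``Given regular cost functions~$f$ and~$g$, is there a finite-state causal map that is a coarse reduction from~$f$ to~$g$?''
\end{theorem}

We use the dual of B-automata.
An \emph{S-automaton} is defined like a B-automaton, but some of its resets are declared to be \emph{checks}.
The \emph{value} of a run is the least value that a counter has when it is checked, or~$\infty$ if there is no check.
The automaton maps a word to the supremum of the values of its accepting runs, where $\sup\emptyset=0$.

\begin{proposition}[Colcombet, see~\cite{KuperbergVandenBoom12}]
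\label{prop:duality}
From a B-automaton computing~$f$, one can construct an S-automaton computing a function~$f'$ such that $f(w)\sim_\alpha f'(w)$ holds for some tolerance~$\alpha$ and all infinite words~$w$.
\end{proposition}

\begin{proof}[of Theorem~\ref{thm:finite-state}]
Let~$f$ and~$g$ have the alphabets~$\Sigma$ and~$\Gamma$.
Over $\Sigma\times\Gamma$, form the product of a B-automaton for~$f$ and an S-automaton for~$g$, as well as the product of an S-automaton for~$f$ and a B-automaton for~$g$.
Let~$\mathcal{C}$ be the disjoint union of the two products.
A run of~$\mathcal{C}$ has a cost, given by its B-counters, and a value, given by its S-counters.
By Proposition~\ref{prop:duality}, a causal map~$h$ fails to be a coarse reduction if and only if
\begin{itemize}
\item[$(\dagger)$] there is an~$n$ such that, for all~$m$, the automaton~$\mathcal{C}$ has an accepting run of cost at most~$n$ and value at least~$m$ on some pair $(w,h(w))$.
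\end{itemize}

Consider the following game~$\mathcal{G}_h$, in which Player~$1$ builds a word~$w$ and a run on $(w,h(w))$.
The game keeps a set~$D$ of S-counters, initially empty.
In each step, Player~$0$ may add counters to~$D$.
Then Player~$1$ picks a letter and a transition that checks only counters in~$D$, and he loses if he cannot.
Counters that are reset leave~$D$.
He wins an infinite play if
\begin{enumerate}
\item every B-counter that is incremented infinitely often is reset infinitely often, and
\item the run is accepting, or some S-counter is incremented infinitely often while, from some point on, it is never reset and never in~$D$.
\end{enumerate}
If~$h$ is finite-state, this is an $\omega$-regular game on a finite arena, so one player has a finite-state winning strategy.
Let~$s$ be the size of the product of the arena with the memory of that strategy.
We show that Player~$1$ is the winner if and only if~$(\dagger)$ holds.

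Assume that he is the winner.
Under his strategy, no B-counter exceeds~$s$, as otherwise Player~$0$ could repeat a loop of the product that increments this counter without resetting it.
Given~$m$, let her add each S-counter to~$D$ as soon as it has reached~$m$.
Then he can only win by an accepting run, which has cost at most~$s$ and value at least~$m$.
Hence $(\dagger)$ holds.

Now assume that she is the winner and that~$(\dagger)$ holds for~$n$.
Let~$k$ be the number of B-counters, and let Player~$1$ follow an accepting run of cost at most~$n$ and value greater than $s(n+1)^k$.
If all of his moves are legal, he wins.
Otherwise, he is about to check a counter that, since its last reset or since the start, has never been in~$D$ and has been incremented more than $s(n+1)^k$ times.
Two of these increments start from the same vertex of the product with the same values of all B-counters.
The loop between them resets every B-counter that it increments.
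By repeating this loop forever, he wins again.
Both cases contradict the choice of her strategy.

Finally, a causal map~$h$ is a $\Sigma$-branching tree labeled by maps from~$\Sigma$ to~$\Gamma$, and the finite-state maps are the regular trees.
The game~$\mathcal{G}_h$ is the acceptance game, on this tree, of an alternating tree automaton with an $\omega$-regular acceptance condition that we can construct from~$\mathcal{C}$.
By Rabin's theorems, it is decidable whether such an automaton accepts some tree, and if it does, then it accepts a regular one~\cite{Rabin72,Thomas97}.
By the above, the accepted regular trees are exactly the finite-state coarse reductions.
\qed
\end{proof}

\section{Conclusion}

We have shown that continuous reducibility between regular cost functions is $\Sigma^1_1$-hard, even for a fixed target and even if only boundedness has to be respected, and that its order contains every countable partial order.
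Thus, a hierarchy of the kind that Weinert asked for cannot characterize reducibility if it is to be effective or well-founded.
Coarse reducibility by Mealy machines has an equally rich order, but it is decidable.

Two questions remain open.
The first is the exact complexity of continuous reducibility, for which we have only the upper bound~$\Sigma^1_2$.
The second concerns subclasses.
Our encoding relies on counting that ends long before the cost is determined, and our hardness proof relies on limits inferior.
It would be interesting to find natural classes of cost functions of unbounded range that avoid these features and admit a classification in the style of Wagner.

\end{document}
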